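# Statistical Models with a Least Element in the Weak Relative Majorization Ordering: Classification and Agreement of Minimum Divergence Estimators

Claude

*Autonomous unpublished manuscript*

*Abstract:* - A minimum divergence estimate normally depends on the divergence that is minimized. This dependence disappears when one member of the model precedes all the others in the weak relative majorization pre-order determined by the sample. We classify the discrete models in which this happens for every sample, without assuming convexity or smoothness. The support is finite or countable, and the model is required to contain its nonzero pointwise limits. The property is equivalent to a local rule on the affine pieces of a rank function. On a finite support, every normalized function obeying the rule comes from exactly one model; the convex cases are the cores of 2-alternating capacities and the finite cases are the flag matroids. We then prove that, if the strictly positive members are dense in the model, the property already follows from the agreement on every sample of two distinct power divergence estimators, such as maximum likelihood and minimum chi-square. The two orders are arbitrary on a finite support and positive on an infinite one.

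*Key-Words:* - Relative majorization; minimum divergence estimation; power divergence; least element; capacity; flag matroid

## 1 Introduction

To fit a model by minimum divergence one must first choose a divergence, and the merits of the possible choices have long been disputed [2], [4]. Relative majorization [12] compares two candidate distributions without making this choice. Lando and Bertoli-Barsotti [13] extended the comparison to samples with empty cells, through a weak version of the pre-order, and identified divergence measures that respect it. The pre-order is only partial, however. In this paper we ask when it is enough to determine an estimate, that is, which models contain a least element for every sample. We call these models unanimous.

Two kinds of examples are classical. Among convex sets, least elements exist in certain network flow polyhedra [19], in cores of 2-alternating capacities [11] and in polymatroids [7], [18]. Huber and Strassen [11] also gave a converse in terms of minimax tests, and Schoot Uiterkamp [17] characterized base polyhedra through least elements under rescalings and shifts. Among finite sets, simultaneous optimality is the characteristic property of matroids [8] and flag matroids [9], [3]. Most statistical models are neither convex nor finite, and we know of no published classification that covers them.

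After the preliminaries of sections 2 and 3.1, we give such a classification in section 3.2, for closed models on a finite or countable support (Theorem 2). In section 3.3 we prove that unanimity is decided by only two estimators. Suppose that the strictly positive members of the model are dense, and that two distinct power divergences, of positive orders if the support is infinite, have a common minimizer for every sample. Then all functionals consistent with the weak pre-order have one (Theorem 3). Nothing similar holds for a single benchmark distribution: Gül [10] exhibits a distribution that is optimal for all orders in (0,1) and is not least. The closest analogue we know concerns smooth submanifolds of the simplex, which are autoparallel for all α-connections as soon as they are for two [16]. Here the estimator may be discontinuous and may move mass to unobserved cells, and most of the proof deals with these two difficulties. Examples are given in section 3.4.

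## 2 Notation and preliminary results

Let $S$ be a finite or countable set. We identify distributions with their mass vectors and write
$$g(A)=\sum_{x\in A}g_x,\qquad |g\wedge w|=\sum_x\min(g_x,w_x).$$
A *weight* is a nonzero, nonnegative vector with finite support. An *empirical distribution* $f$ is a weight with rational entries and total mass 1. For finite $T\subseteq S$ we put $\Omega_T=(0,\infty)^T$.

**Definition 1.** For a weight $w$, we write $g\precsim_w h$ if $|g\wedge tw|\ge|h\wedge tw|$ for every $t>0$.

For $w=f$ this is the weak relative majorization from above of [13]. Indeed, both are equivalent to
$$\sum_{f_x>0}f_x\phi(g_x/f_x)\le\sum_{f_x>0}f_x\phi(h_x/f_x)\tag{1}$$
for all decreasing continuous convex $\phi$, since it suffices to test the functions $-\min(\cdot,t)$ [15]. If $f$ has support $S$, then $g\precsim_f h$ gives (1) for all continuous convex $\phi$.

**Definition 2.** A *model* is a nonempty set $\mathcal D$ of distributions on $S$ such that every pointwise limit of members is a member or the zero vector. It is *regular* if every member is a pointwise limit of strictly positive members.

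For finite $S$, a model is just a nonempty compact set of distributions. The binomial and Poisson families, with their degenerate members included, are regular models.

**Definition 3.** The *rank function* of a model is
$$r(w)=\max_{h\in\mathcal D}|h\wedge w|.$$
A member $g$ is *least* for $w$ if $g\precsim_w h$ for all $h\in\mathcal D$, that is, if $|g\wedge tw|=r(tw)$ for all $t>0$. The model is *unanimous* if every empirical distribution has a least element.

A member is least exactly when it minimizes every functional consistent with the pre-order. By scaling and passing to limits, a unanimous model has a least element for every weight.

We also need some standard facts on functions of bounded variation. The gradient of a finite convex function is locally bounded and locally of bounded variation. The following statement summarizes [1, Theorems 3.77, 3.78 and 3.96].

**Theorem 1.** Let $u$ be a vector function on an open subset of $\mathbb R^k$, locally bounded and locally of bounded variation. Its derivative is the sum of two mutually singular measures,
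$$Du=\tilde Du+(u^+-u^-)\otimes\nu\,\mathcal H^{k-1}|_J .$$
At each point of the jump set $J$, the function $u$ has distinct approximate limits $u^\pm$ on the two sides of a hyperplane with unit normal $\nu$. It has an approximate limit at $|\tilde Du|$-almost every point, and this value is used below. For $\Phi$ of class $C^1$,
$$D[\Phi(w,u)]=\nabla_w\Phi\,dw+\nabla_u\Phi\,\tilde Du+[\Phi(w,u^+)-\Phi(w,u^-)]\,\nu\,\mathcal H^{k-1}|_J .$$

The measure $\tilde Du$ is called the diffuse part of $Du$.

## 3 Minimum divergence and least elements

### 3.1 Power divergences

Put $\ell_\gamma(t)=(t^\gamma-1)/\gamma$, with $\ell_0=\ln$. Define $\phi_\gamma$ by $\phi_\gamma(1)=0$ and $\phi_\gamma'=\ell_{-\gamma}$. It is nonnegative and strictly convex, and $\phi_\gamma(0)=\infty$ exactly when $\gamma\ge1$. For a weight $w$ with support $T$, the *power divergence* of order $\gamma$ [4] is
$$d_\gamma(w,g)=\sum_{x\in T}w_x\phi_\gamma(g_x/w_x)+\frac{1-g(T)}{\gamma}.$$
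Orders $\gamma\le0$ are used only when $T=S$, and the last term is then omitted. Up to constant factors, the orders $-1,0,\frac12,1,2$ give the Neyman, reverse Kullback-Leibler, squared Hellinger, Kullback-Leibler and Pearson divergences. Minimizing $d_1$ is maximum likelihood.

For $\gamma\ne0$ we have
$$d_\gamma(w,g)=\frac1\gamma\Big[1-w(T)-\sum_{x\in T}w_x\ell_{1-\gamma}(g_x/w_x)\Big].\tag{2}$$
By (1), $d_\gamma$ is therefore consistent with the pre-order when $\gamma>0$. It is consistent for every $\gamma$ when $T=S$.

Direct calculation shows that, wherever $d_\gamma$ is finite,
$$d_\gamma(w,g)=P_\gamma(w)+Q_\gamma(g)-\sum_{x\in T}\ell_\gamma(w_x)\ell_{1-\gamma}(g_x),\qquad \frac{\partial d_\gamma}{\partial w_x}=-\ell_{1-\gamma}(g_x/w_x),\tag{3}$$
for suitable functions $P_\gamma$ and $Q_\gamma$, with $P_\gamma$ smooth on $\Omega_T$. Moreover, $d_\gamma(w,g)-d_\gamma(w,h)$ is homogeneous of degree $\gamma$ in $w$, so rescaling $w$ does not change the minimizers.

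### 3.2 Classification of unanimous models

Let $T$ be finite. For $A\subseteq T$ and real $c$, put $L_{A,c}(w)=c+w(T\setminus A)$.

**Definition 4.** A bounded continuous function $r$ on $[0,\infty)^T$ with $r(0)=0$ obeys the *wall rule* if finitely many hyperplanes cut $\Omega_T$ into regions with the following properties. On each region $r$ equals some $L_{A,c}$. If two regions share a facet and carry different functions $L_{A,c}$ and $L_{A',c'}$, then on their union either

- (W1) $r=\min(L_{A,c},L_{A',c'})$ and one of $A,A'$ contains the other; or
- (W2) $r=\max(L_{A,c},L_{A',c'})$ and $c=c'$.

The next lemma builds an estimate from such a function.

**Lemma 1.** If $r$ obeys the wall rule, then for every $w\in\Omega_T$ there is a vector $g\ge0$ such that $r(tw)=|g\wedge tw|$ for all $t>0$ and $r(g)=g(T)=\sup r$.

*Proof.* By continuity it is enough to treat almost every $w$. Write the hyperplanes of Definition 4 as $\lambda_i(w)=b_i$. The nontrivial equations among $\lambda_i=0$ and $b_i\lambda_j=b_j\lambda_i$ cut $\Omega_T$ into finitely many open cones. Within a cone, all rays cross the same facets, one at a time and in the same order.

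Walls of type (W2) lie in hyperplanes through the origin, so these rays do not cross them. By (W1), the pieces $L_j=L_{A_j,c_j}$ met along a ray form a *chain*
$$A_0\subsetneq\dots\subsetneq A_m=T,\qquad 0=c_0<\dots<c_m=\sup r,$$
and $r(tw)=\min_jL_j(tw)$. The last piece is as stated because $r$ is bounded and nondecreasing. Set $g=0$ on $A_0$ and
$$g_x=t_jw_x\quad(x\in A_j\setminus A_{j-1}),\qquad t_j=t_j(w)=\frac{c_j-c_{j-1}}{w(A_j\setminus A_{j-1})}.\tag{4}$$
The numbers $t_1<\dots<t_m$ are the crossing times. Hence $r(tw)=|g\wedge tw|$ and $g(T)=c_m$. It remains to show that $r(g)=c_m$.

Consider $w^s=(1-s)w+sg$ for $0\le s<1$. The proportions within $A_0$ and within each block $A_j\setminus A_{j-1}$ stay constant along this path. Thus (4), with the same chain, gives the same $g$ at $w^s$, and the numbers $t_j(w^s)=t_j/(1-s+st_j)$ remain strictly ordered.

For fixed $s$, the map $w\mapsto w^s$ is a local diffeomorphism, since it changes each block total by an invertible affine map. The pairs $(w,s)$ sent into a given subspace of codimension two therefore form a manifold of dimension $\#T-1$, whose projection on the $w$ space is null. So, for almost every $w$, the path passes from cone to cone only through relative interiors of facets. We claim that the chain never changes. This will give $r(w^s)=|g\wedge w^s|$, and the lemma follows as $s\to1$.

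Suppose that the chain first changes at a point $w^*$ of a hyperplane $\Pi$, and becomes $(A_i',c_i')$. For $z\in\Pi$ near $w^*$, both chains represent $t\mapsto r(tz)$, and every $L_j$ is active on an interval of positive length. Hence for every $j$ there is an $i$ with $c_i'=c_j$ and $z(A_i')=z(A_j)$ for all these $z$. There are two cases.

*Case 1: $A_i'\ne A_j$ for some such pair.* The sets $B=A_j\setminus A_i'$ and $C=A_i'\setminus A_j$ are both nonempty, and $\Pi=\{z:z(B)=z(C)\}$. For $t$ interior to the interval where $L_j$ is active, $r$ passes near $tw^*$ from $L_{A_j,c_j}$ to $L_{A_i',c_j}$. The two sets are not nested, so (W2) applies. Thus $w^s(C)>w^s(B)$ just before the crossing. But (4) gives $g(C)/w(C)>g(B)/w(B)$, so $w^s(C)/w^s(B)$ increases with $s$. The path cannot reach $\Pi$.

*Case 2: the new chain strictly refines the old one.* It then contains a pair $(A',c')$ with $A_{j-1}\subsetneq A'\subsetneq A_j$ and $c_{j-1}<c'<c_j$. For $z\in\Pi$ near $w^*$, continuity shows that the line $L_{A',c'}(tz)$ lies above $r(tz)$ and touches it. In view of its intercept, it touches at the corner $t_j(z)$. Therefore $\Pi$ has equation
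$$\frac{z(A'\setminus A_{j-1})}{z(A_j\setminus A_{j-1})}=\frac{c'-c_{j-1}}{c_j-c_{j-1}}.$$
The left side is constant along the path, which again cannot reach $\Pi$. ∎

**Theorem 2.**

i) A model is unanimous if and only if, for every finite $T\subseteq S$, the restriction of its rank function to $[0,\infty)^T$ obeys the wall rule.

ii) Let $S$ be finite. The rank function gives a bijection between unanimous models and functions on $[0,\infty)^S$ that obey the wall rule and have supremum 1. The model corresponding to $r$ consists of the distributions $g$ with $r(g)=1$.

*Proof.* i) Assume the wall rule. Given $w\in\Omega_T$, take $g$ from Lemma 1. Since $r(g)=g(T)$, some $h\in\mathcal D$ satisfies $h\ge g$ on $T$. This $h$ is least for $w$.

Conversely, let $\mathcal D$ be unanimous, and restrict all vectors to $T$. Let $K$ be one of the convex cones into which the hyperplanes $w(A)=w(B)$, $A\ne B$, cut $\Omega_T$. If $g$ is least for $w\in K$, the right derivative of $t\mapsto r(tw)$ is $w(\{x:g_x>tw_x\})$. Different sets have different weights, so this determines $g$. The least element is thus unique on $K$, and it is continuous there by compactness.

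Fix $w^0\in K$ with least element $g^0$, and let $A=\{x:g^0_x\le w^0_x\}$. Choose $t>1$ with $g^0<tw^0$ on $A$ and $g^0>tw^0$ off $A$. The least element $g$ for a nearby $w$ satisfies the same strict inequalities. Then $|g\wedge tw^0|\le|g^0\wedge tw^0|$ says that $g(A)\le g^0(A)$. Consequently
$$r(w)=|g\wedge w|\le g^0(A)+w(T\setminus A),$$
with equality at $w^0$.

A continuous function that is locally supported from above by an affine function at every point of a convex open set is concave. The local supports are then global. Hence, on $K$,
$$r=\min_A L_{A,v_K(A)},\qquad v_K(A)=\sup_{w\in K}\,[r(w)-w(T\setminus A)].$$
So $r$ has finitely many pieces, all of the required form.

Now let $w$ be in the relative interior of a facet between different pieces $L=L_{A,c}$ and $L'=L_{A',c'}$, and let $g$ be least for $w$. On the two regions, $r$ is either the maximum or the minimum of $L$ and $L'$.

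If it is the maximum, concavity of $t\mapsto r(tw)=|g\wedge tw|$ forces $L(tw)$ and $L'(tw)$ to have equal slopes. They agree at $t=1$, so $c=c'$.

If it is the minimum, each of $L(tw)$ and $L'(tw)$ equals $r(tw)$ on a nondegenerate interval of values of $t$ near 1. At such points the affine function touches $z\mapsto|g\wedge z|$ from above. Except for finitely many $t$, the latter function is differentiable at $tw$, and the gradients must agree. Thus both $A$ and $A'$ have the form $\{x:g_x<tw_x\}$, and they are nested.

ii) Every model is recovered from its rank function by the stated formula, so the map is injective. Let $r$ obey the wall rule with supremum 1, and define $\mathcal D$ by that formula. The partial derivatives of $r$ lie in $[0,1]$, so for $h\in\mathcal D$,
$$r(w)\ge r(h)-\sum_x(h_x-w_x)_+=|h\wedge w|.$$
For $w\in\Omega_S$, Lemma 1 provides a member of $\mathcal D$ attaining equality along the whole ray through $w$. Limits extend this to all weights. Thus $\mathcal D$ is unanimous and has rank function $r$. ∎

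Formula (4) is Jeffrey's rule: fixed masses are assigned to the blocks of a partition, and the observed proportions are kept within each block. Its divergence-minimizing property for a prescribed partition is discussed in [5].

The classical examples can now be placed within the classification. The *core* of a submodular (2-alternating) capacity $v$ is the set of distributions with $g(A)\le v(A)$ for all $A$. Its vertices are the vectors that agree with $v$ on a maximal chain of sets [6]. The cores are exactly the polytopes of distributions whose edges are parallel to vectors $e_x-e_z$. By the Gelfand-Serganova theorem [9], [3], a set of rearrangements of one vector is a *flag matroid* exactly when its convex hull has such edges.

**Corollary 1.** Let $S$ be finite.

i) A unanimous model is a finite union of polytopes, and its convex hull is a core.

ii) A convex model is unanimous if and only if it is a core.

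iii) A finite model is unanimous if and only if it is a flag matroid.

*Proof.* i) The model is a level set, within the simplex, of a piecewise affine function. For the second claim, put $v(A)=\max_{h\in\mathcal D}h(A)$. Order $S$ arbitrarily, and let $A_j$ consist of the first $j$ points. If $g$ is least for $(1,\varepsilon,\varepsilon^2,\dots)$, the choice $t=\varepsilon^{1-j}$ gives $g(A_j)\ge v(A_j)-\varepsilon\,\#S$. Letting $\varepsilon\to0$, one member attains $v$ on the whole chain. A chain through $A\cap B$ and $A\cup B$ shows that $v$ is submodular. The model lies in the core of $v$ and contains all its vertices.

ii) This known case follows from i) and the existence of least elements in cores [11], [7].

iii) Let $\mathcal D$ be finite and unanimous. The least element is constant on each cone $K$ of the preceding proof. Every member occurs on some cone, since it is the only least element for weights near itself.

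Suppose that adjacent cones carry $g\ne h$. On their common facet, $g/w$ and $h/w$ have the same distribution under $w$. Take any $x$ with $g_x\ne h_x$, say $g_x>0$. Then $g_x/w_x=h_z/w_z$ on an open part of the facet, for some $z\ne x$. Since the facet has an equation $w(A)=w(B)$, this equation must be $w_x=w_z$, and $g_x=h_z$. Hence $g$ and $h$ differ only at $x$ and $z$, by a transposition. All members are therefore rearrangements of one vector, and i) applies.

Conversely, the members of a flag matroid have equal Euclidean norms. They are all vertices of the convex hull, and adjacent ones differ by a transposition. For generic $w$, an edge path along which $\sum_x w_xh_x$ increases leads from any member to the unique maximizer. Each step moves the larger of two masses to the larger weight, which cannot decrease $|h\wedge tw|$. So the maximizer is least, and limits cover the remaining weights. ∎

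### 3.3 Agreement of two estimators

Throughout this section $\mathcal D$ is a regular model and $\alpha<\beta$, with $\alpha>0$ if $S$ is infinite. If $S$ is finite, the only *admissible* set is $S$. Otherwise every nonempty finite subset is admissible. Lemmas 2 to 5 assume the following condition.

**(A)** For every empirical distribution $f$ with admissible support, $d_\alpha(f,\cdot)$ and $d_\beta(f,\cdot)$ have a common minimizer in $\mathcal D$.

Fix an admissible $T$. For $w\in\Omega_T$, let $\Gamma(w)$ be the set of restrictions to $T$ of common minimizers. When $S$ is infinite, (2) shows that the zero vector is worse than any positive member, so minimizers cannot escape to it. Hence $\Gamma$ has closed graph. By (A) and scale invariance, it is never empty. If $\beta\ge1$, the coordinates of its elements are locally bounded away from zero.

Let $V_\gamma(w)=\min_{g\in\mathcal D}d_\gamma(w,g)$ for $\gamma=\alpha,\beta$. By (3), $P_\gamma-V_\gamma$ is a convex function of the variables $\ell_\gamma(w_x)$, and each minimizer $g$ supplies the subgradient $(\ell_{1-\gamma}(g_x))_x$. Thus $\Gamma(w)$ is a single point $\hat g(w)$ for almost every $w$. Put
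$$a_x=\hat g_x/w_x,\qquad u_x=\ell_{1-\beta}(\hat g_x).$$
Then $\partial_xV_\gamma=-\ell_{1-\gamma}(a_x)$ almost everywhere, and Theorem 1 applies to $u$.

Let $E(w)$ be the set of essential cluster values of $\hat g$ at $w$. That is, $g\in E(w)$ if, in every neighbourhood of $w$, the function $\hat g$ visits every neighbourhood of $g$ on a set of positive measure. We have $\emptyset\ne E(w)\subseteq\Gamma(w)$ and $E(tw)=E(w)$.

We first study the diffuse variation of the estimator. The passage from two symmetry relations to a whole family of them resembles the bi-Hamiltonian method [14].

**Lemma 2.** The matrix of measures $M_{xz}=w_x^\beta w_zD_zu_x$ is symmetric and has zero row sums. The diffuse part $\tilde M_{xz}$ is concentrated on $\{a_x=a_z\}$.

*Proof.* The row sums vanish because $u$ is homogeneous of degree zero. We have
$$\partial_x(P_\gamma-V_\gamma)=w_x^{\gamma-1}\ell_{1-\gamma}(\hat g_x).$$
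By equality of mixed derivatives, $w_x^\gamma w_zD_z\ell_{1-\gamma}(\hat g_x)$ is symmetric in $x,z$. For $\gamma=\beta$ this is the symmetry of $M$.

Next, $\ell_{1-\alpha}(\hat g_x)$ is a $C^1$ function of $u_x$ with derivative $\hat g_x^{\beta-\alpha}$, also at $\hat g_x=0$ when that value can occur. The case $\gamma=\alpha$ and Theorem 1 then give
$$(a_x^{\beta-\alpha}-a_z^{\beta-\alpha})\tilde M_{xz}=0.\qquad∎$$

Now let $w^0$ be a jump point of $u$. Let $g^\pm\in\Gamma(w^0)$ be the one-sided values of $\hat g$, and put $a^\pm=g^\pm/w^0$. We say that a cell $x$ *moves* if $a_x^+\ne a_x^-$.

**Lemma 3.**

i) A cell $x$ moves if and only if $\nu_x\ne0$.

ii) For some $\kappa>0$, the function $H=\ell_{1-\alpha}-\kappa\ell_{1-\beta}$ satisfies $H(a_x^+)=H(a_x^-)$ for all $x$. There is a number $t_0$ lying strictly between $a_x^-$ and $a_x^+$ for every moving cell.

iii) $\Gamma(w^0)=\{g^+,g^-\}$.

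*Proof.* Put $p_\gamma^\pm=(\ell_{1-\gamma}(a_x^\pm))_x$. The functions
$$\xi\mapsto[V_\gamma(w^0+\varepsilon\xi)-V_\gamma(w^0)]/\varepsilon$$
are locally uniformly Lipschitz. As $\varepsilon\to0$, their gradients converge locally in $L^1$ to $-p_\gamma^\pm$ on the half-spaces $\pm\xi\cdot\nu>0$. They therefore converge to the function equal to $-p_\gamma^\pm\cdot\xi$ on these half-spaces.

Take any $g^0\in\Gamma(w^0)$, and define $a^0$ and $p_\gamma^0$ in the same way. We have $V_\gamma\le d_\gamma(\cdot,g^0)$ with equality at $w^0$, so the limit function is at most $-p^0_\gamma\cdot\xi$. Hence
$$p_\gamma^+-p_\gamma^0\ \text{ and }\ p_\gamma^0-p_\gamma^-\ \text{ are nonnegative multiples of }\nu.\tag{5}$$
The choice $g^0=g^-$ gives i), and also $p_\alpha^+-p_\alpha^-=\kappa(p_\beta^+-p_\beta^-)$ with $\kappa>0$. Since $H'(t)=t^{-\beta}(t^{\beta-\alpha}-\kappa)$, the function $H$ strictly decreases up to a point $t_0$ and then strictly increases. This proves ii).

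The homogeneous function $d_\alpha(\cdot,g^-)-d_\alpha(\cdot,g^+)$ vanishes at $w^0$, so
$$w^0\cdot(p_\alpha^+-p_\alpha^-)=0.\tag{6}$$
Thus $\nu_x>0>\nu_z$ for some $x,z$. Suppose that $g^0\ne g^\pm$. By (5), the argument for ii) applies to both pairs $(g^-,g^0)$ and $(g^0,g^+)$. In each pair, the ratio at $x$ rises and the ratio at $z$ falls across a common point. The first pair gives $a_x^0>a_z^0$ and the second gives $a_x^0<a_z^0$, a contradiction. ∎

For a nondegenerate interval $I=[p,q]$, define the *net flow* of the jump by
$$m(I)=w^0(\{x:a_x^-=p,\ a_x^+=q\})-w^0(\{x:a_x^-=q,\ a_x^+=p\}).$$
For absolutely continuous $\psi$ we then have
$$\sum_xw_x^0[\psi(a_x^+)-\psi(a_x^-)]=\sum_Im(I)\int_I\psi'.\tag{7}$$
Our aim is to prove that all net flows vanish. The main step is a second order analysis of the jump.

**Lemma 4.** Either all net flows vanish, or exactly two are nonzero and $g^+(T)\ne g^-(T)$.

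*Proof.* Partition $T$ into *classes* according to the value $H(a_x^+)=H(a_x^-)$. Since $H$ takes each value at most twice, the moving cells of a class $C$ all cross the same interval $I_C$, in one direction or the other. Intervals of different classes are strictly nested. Put
$$n_C=\sum_{x\in C}w_x^0(p^+_{\alpha,x}-p^-_{\alpha,x}).$$
This equals $m(I_C)\int_{I_C}t^{-\alpha}dt$, or zero if no cell of $C$ moves. By (6), $\sum_C n_C=0$.

Assume that some net flow is nonzero. Choose $C_0$ with $n_{C_0}>0$, and let $\xi$ equal $w^0$ on $C_0$ and zero elsewhere. Let $Z$ be the set of weights obtained from $w^0$ by multiplying each class $C$ by a factor $s_C>0$.

*Step 1: for every $w\in Z$ near $w^0$, the set $\Gamma(w)$ contains $g^+$ or $g^-$.* Choose disjoint closed neighbourhoods $O^\pm$ of $g^\pm$ and an open ball $N$ around $w^0$, so small that:

- (a) $\Gamma(w)\subseteq O^+\cup O^-$ for $w\in N$;
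- (b) for $x,z$ in different classes and for each sign, the values of $h_x/w_x$ and $h_z/w_z$ on $N\times O^\pm$ lie in disjoint intervals;
- (c) for all $h^\pm\in O^\pm$, the function $d_\alpha(\cdot,h^+)-d_\alpha(\cdot,h^-)$ has negative derivative in the direction $\xi$ on $N$.

Property (a) is possible by Lemma 3 iii). Property (c) is possible because the derivative at $(w^0,g^+,g^-)$ is $-n_{C_0}$.

The sets $U^\pm=\{w\in N:\Gamma(w)\cap O^\mp=\emptyset\}$ are open. On them $M_{xz}=0$ for $x,z$ in different classes. Indeed, the diffuse part vanishes by (b) and Lemma 2. A nonzero jump part would require both cells to move across a common point, by Lemma 3, and (b) excludes this.

The row sums of $M$ now give $\sum_{z\in C}w_zD_zu=0$ on $U^\pm$ for every class $C$. So $u$ is locally invariant, almost everywhere, under rescaling of the classes. In particular, $E$ is locally constant on $Z\cap U^\pm$.

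Fix a small $s_0>0$. Let $w\in Z$ be close to $w^0$, and suppose that $\Gamma(w)$ meets $O^+$. By (c), $w+s\xi\in Z\cap U^+$ for $0<s\le s_0$, so $E(w+s\xi)$ does not depend on $s$. For $w=w^0$, letting $s\to0$ identifies this set as $\{g^+\}$. By local constancy at $w^0+s_0\xi$, it is $\{g^+\}$ for all such $w$ close enough to $w^0$. Letting $s\to0$ gives $g^+\in\Gamma(w)$. The same argument with $-\xi$ applies to $O^-$, and Step 1 follows.

*Step 2: exactly two $n_C$ are nonzero.* By Step 1, the differences $d_\gamma(w,g^-)-d_\gamma(w,g^+)$, for $\gamma=\alpha,\beta$, never have strictly opposite signs on $Z$ near $w^0$. By (3), they equal
$$\sum_Cn_C\ell_\alpha(s_C)\qquad\text{and}\qquad\kappa^{-1}\sum_Cn_C\ell_\beta(s_C).$$
In the coordinates $y_C=\ell_\alpha(s_C)$, the first is a nonzero linear form. The second must therefore vanish on its kernel near the origin. Since
$$\ell_\beta(s_C)=y_C+\tfrac{\beta-\alpha}{2}\,y_C^2+O(y_C^3),$$
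we obtain $\sum n_Cy_C^2=0$ whenever $\sum n_Cy_C=0$.

If $n_C$ and $n_{C'}$ are nonzero, take $y_C=1/n_C$, $y_{C'}=-1/n_{C'}$ and all other coordinates zero. This gives $n_C=-n_{C'}$. Three nonzero numbers cannot be pairwise opposite, and the sum of all the $n_C$ is zero. So exactly two are nonzero.

*Step 3: the total mass on $T$ jumps.* Let $I_1\subset I_2$ be the two intervals, and let $\sigma=m(I_1)1_{I_1}+m(I_2)1_{I_2}$. Suppose that $g^+(T)=g^-(T)$. Then (7) and the equality of the divergences of $g^+$ and $g^-$ give
$$\int\sigma=\int\phi_\alpha'\sigma=\int\phi_\beta'\sigma=0.$$
The first equality shows that $\sigma$ has strictly opposite signs on $I_1$ and on $I_2\setminus I_1$. But $\phi_\beta'$ is a strictly concave function of $\phi_\alpha'$. Subtracting a chord, we obtain a linear combination of $1,\phi_\alpha',\phi_\beta'$ that is positive inside $I_1$ and negative outside. Its integral against $\sigma$ cannot vanish, a contradiction. ∎

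In the second alternative, mass is exchanged with unobserved cells. To exclude it, we let the support of the sample grow.

**Lemma 5.** All net flows vanish at every jump point.

*Proof.* If $S$ is finite, then $g^\pm(T)=1$ and Lemma 4 applies. Let $S$ be infinite. Suppose that a jump has nonzero flows on $I_1$ and $I_2$, with $\delta=g^+(T)-g^-(T)\ne0$.

Choose $0<\eta<\min(g^+(T),g^-(T))$. The members with $h(T)\ge\eta$ form a pointwise compact set of distributions. By Dini's theorem, there is a finite $T'\supsetneq T$ such that all of them satisfy $h(T')>1-|\delta|/2$.

Suppose that weights in $\Omega_{T'}$ tend to $(w,0)$, with $w\in\Omega_T$. Then the restrictions to $T$ of their common minimizers accumulate only in $\Gamma(w)$. To see this, note that in (2) the term $\varepsilon\,\ell_{1-\gamma}(h_x/\varepsilon)$ of an added cell is at most $\varepsilon\,\ell_{1-\gamma}(1/\varepsilon)$, which tends to 0 with $\varepsilon$. The term itself tends to 0 for fixed $h_x>0$. A limit of minimizers is thus at least as good as every positive member, and hence, by regularity, as every member.

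Take disjoint closed balls $O_n^\pm$ centred at $g^\pm$, with radii tending to zero. By the preceding paragraph, there are connected open sets
$$N_n\times(0,\varepsilon_n)^{T'\setminus T},$$
shrinking to $(w^0,0)$, on which the estimator for $T'$, restricted to $T$, lies in $O_n^+\cup O_n^-$. Each ball is visited on a set of positive measure, because the neighbourhood $N_n$ of $w^0$ contains points where $\Gamma$ is a single interior point of that ball.

Apply Theorem 1 to a smooth function of the estimator that equals 1 near one ball and 0 near the other. The composition is not constant and has no diffuse derivative. So the estimator for $T'$ has a jump in this set whose one-sided values, restricted to $T$, lie in $O_n^+$ and $O_n^-$.

Let $m_n$ be the net flows of these jumps. The weights and ratios of the cells in $T$ converge to those of the original jump, and the total weight of the other cells tends to zero. Hence, for every small neighbourhood of $I_i$ in the space of intervals, the sum of $m_n$ over that neighbourhood tends to $m(I_i)\ne0$.

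By Lemma 4, $m_n$ is nonzero on at most two intervals. These must therefore converge to $I_1$ and $I_2$, with flows converging to $m(I_1)$ and $m(I_2)$. By (7) with $\psi(t)=t$, the jump of the total mass on $T'$ tends to $\delta$. But for large $n$ its absolute value is less than $|\delta|/2$, by the choice of $T'$. This is a contradiction. ∎

We can now show that two power divergences decide for all consistent functionals.

**Theorem 3.** Let $\mathcal D$ be a regular model on a finite or countable set $S$. Let $\alpha<\beta$, with $\alpha>0$ if $S$ is infinite. Then (A) holds if and only if $\mathcal D$ is unanimous.

*Proof.* A least element minimizes both divergences, by section 3.1.

Conversely, assume (A) and fix an admissible $T$. Let $\psi\in C^1[0,\infty)$, constant near zero if $\beta<0$. Then $\Psi=\sum_xw_x\psi(a_x)$ is a $C^1$ function of $(w,u)$. By (7) and Lemma 5, its derivative has no jump part. By Lemma 2, the contribution of $\tilde Du$ vanishes too:
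$$w_z\sum_x\psi'(a_x)\hat g_x^\beta\,\tilde D_zu_x=\sum_x\psi'(a_x)a_x^\beta\tilde M_{xz}=\psi'(a_z)a_z^\beta\sum_x\tilde M_{xz}=0.$$
Therefore, in the sense of distributions,
$$D_x\Psi=\psi(a_x)-a_x\psi'(a_x).$$

The choice $\psi(t)=t$ shows that $\hat g(T)$ is constant. When $\beta<0$ this is automatic, since then $T=S$. Next, approximate $(t-1)_+$ by convex $C^1$ functions that vanish on $[0,1]$ and have slope 1 beyond $1+\varepsilon$. It follows that
$$|\hat g(w)\wedge w|=\hat g(T)-\sum_x(\hat g_x-w_x)_+$$
has distributional partial derivatives $1_{\{a_x>1\}}$. It thus agrees almost everywhere with a Lipschitz function $\rho_T$ satisfying
$$\rho_T(w)\ge\rho_T(w')-\sum_{x\in T}(w'_x-w_x)_+\qquad(w,w'\in\Omega_T).\tag{8}$$
By continuity, $\rho_T(tw)=|g\wedge tw|$ for all $g\in E(w)$ and $t>0$.

Let $f$ be any empirical distribution. Choose admissible sets $T_n$ increasing to $S$, and $w^n\in\Omega_{T_n}$ with $\sum_x|w^n_x-f_x|\to0$. Choose $g^n\in\mathcal D$ whose restriction to $T_n$ lies in $E(w^n)$. Along a subsequence, $g^n$ converges pointwise to some $g$.

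Let $h$ be a strictly positive member, and let $h^n$ be its restriction to $T_n$. Then $d_\beta(h^n,h)\to0$. All terms of $d_\beta$ are nonnegative, so the minimizers for the weights $h^n$ converge pointwise to $h$. Hence $\rho_{T_n}(h^n)\to1$. Applying (8) to $tw^n$ and $h^n$ gives
$$|g\wedge tf|=\lim_n\rho_{T_n}(tw^n)\ge1-\sum_x(h_x-tf_x)_+=|h\wedge tf|.$$
In particular $g\ne0$, so $g\in\mathcal D$. By regularity the inequality extends to all $h\in\mathcal D$, and $g$ is least for $f$. ∎

Outside the unanimous models, the disagreement is not confined to exceptional or small samples.

**Corollary 2.** Under the assumptions of Theorem 3, suppose that $\mathcal D$ is not unanimous. Then there are $\delta>0$, an admissible $T$ and a nonempty relatively open set of populations with support $T$ with the following property. Under independent sampling from any of them, almost surely for all large sample sizes, every minimum $d_\alpha$ estimate is at $L^1$ distance at least $\delta$ from every minimum $d_\beta$ estimate. These populations need not belong to $\mathcal D$.

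*Proof.* By Theorem 3, there is an $f$ with admissible support $T$ for which the two sets of minimizers, restricted to $T$, are disjoint. They are compact and upper semicontinuous in $f$, so they remain a positive distance apart near $f$. The strong law of large numbers completes the proof. ∎

### 3.4 Applications to some families of distributions

**Example 1**

Let $S$ be finite, let $\mathcal A$ be any nonempty family of nonempty proper subsets, and let $0<c<1$. The model
$$\mathcal D=\{g:\ g(A)\le c\text{ for at least one }A\in\mathcal A\}$$
has rank function
$$r(w)=\min\Big\{w(S),\ c+\max_{A\in\mathcal A}w(S\setminus A),\ 1\Big\}.$$
This obeys the wall rule, so the model is unanimous, although in general it is neither convex nor finite. No exchange property is required of $\mathcal A$.

For positive $f$, the estimate selects a set $A\in\mathcal A$ of smallest frequency. If that frequency is at most $c$, the estimate is $f$. Otherwise $f$ is rescaled to have mass $c$ on $A$ and $1-c$ elsewhere. A special case is the hypothesis that some $s$ unspecified cells carry probability at least $1-c$.

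**Example 2**

Letting $t\to\infty$ in Definition 1 shows that a least element maximizes the probability of the observed set. Consider the Poisson family, or the binomial family with at least two trials, and a sample with support $\{0,1\}$. The only maximizer is the point mass at 0, which has zero likelihood. These models are therefore not unanimous, and Corollary 2 applies to every pair of orders allowed in Theorem 3.

**Example 3**

The two power divergences in Theorem 3 cannot be replaced by an arbitrary pair of divergences. On three cells, consider the model $\{g:g_1=g_2\}$. It is a segment with direction $(1,1,-2)$, so it is not unanimous by Corollary 1.

Let $\phi(t)=2t\ln t-t^2+t^3/6$, which is strictly convex and finite at 0. The derivative of $\sum_x g_x\phi(f_x/g_x)$ with respect to $g_x$ is
$$-\tfrac43-(t-1)-\tfrac13(t-1)^3,\qquad t=f_x/g_x.$$
For positive $f$, the three values of $t-1$ at the maximum likelihood estimate have the form $b,-b,0$. The derivative along the model thus vanishes there. By convexity, this divergence and the likelihood give the same estimate for every positive $f$.

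## 4 Conclusion

Weak relative majorization selects an estimate for every sample exactly when the rank function of the model obeys the wall rule. This holds for all discrete models that contain their nonzero pointwise limits. On a finite support it gives a complete parametrization, with capacity cores and flag matroids as the convex and finite cases.

For regular models there is no intermediate degree of agreement within the power family. Either all consistent functionals have a common minimizer for every sample, or any two power divergences, of positive orders when the support is infinite, lead to asymptotically separated estimates on an open set of populations. We have not treated continuous sample spaces, nor determined which other pairs of divergences share this property.
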